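# Benign overfitting in trained quantum circuits with arbitrary data encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum neural networks can memorize random labels, so uniform generalization bounds cannot say when their overfitting is harmless. Existing proofs of benign overfitting in quantum machine learning concern linear models with specially designed encodings. In this work, we treat trained circuits with an arbitrary pure-state encoding and an arbitrary input distribution. We show that with $n$ samples, a circuit learns in the eigenspaces of the average encoded state with eigenvalue above $1/n$ and memorizes in those below. The cost of memorization is controlled by the spectral weight near $1/n$. Because the eigenvalues sum to one, this weight is small for all but a bounded number of doublings of $n$, regardless of the number of qubits. We establish this picture for single-shot classification, for gradient descent on the squared loss outside the kernel regime, and for the exactly interpolating circuit of minimum norm on well-conditioned data. As applications, we give a single input state that benignly overfits every bounded target function, and we demonstrate benign overfitting on quantum data that is exponentially hard to learn without quantum memory.

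## 1 Introduction

A model that fits every noisy training label might be expected to predict badly, yet it often does not. This *benign overfitting* is well understood for linear models. There the fitted function splits into a smooth part, supported on the leading eigenspaces of the feature covariance, and a spiky part that absorbs the noise [1, 2, 3]. A kernel can also be given such a spike by design [4].

Peters and Schuld [5] brought this idea to quantum machine learning. They studied the interpolating observable of minimum Frobenius norm, for one-dimensional inputs on a grid, and found an input state for which it overfits benignly. Their model has no trainable circuit, and its input state is tailored to the bandwidth of the target. They asked for a target-independent state, and for benign overfitting on quantum data that is hard to learn classically. Later work constructed benign spiky quantum kernels for random inputs [6] and analyzed double descent in quantum kernel methods [7, 8]. All of these results concern linear regression on a fixed feature map.

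Much less is known about circuits that are actually trained. They can fit random labels [9], and whenever they do, bounds on the gap between training and test error [10, 11] are uninformative. Certain wide circuits train like a fixed kernel [12]. Deep circuits with a bounded readout do not: You et al. [13] derived their nonlinear dynamics and gave a complete convergence analysis for one training sample. Recent risk bounds for trained circuits show a double descent peak, under assumptions on the Hessian at the minimum [14]. We know of no proof that a circuit trained outside the kernel regime fits noise and still generalizes.

In this paper we give such a proof, without designing the encoding. The relevant object turns out to be the average encoded state $\bar\rho$, rather than the spectrum of the quantum kernel. We define a number $\delta_n$ that measures the spectral weight of $\bar\rho$ near $1/n$, and prove three results.

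1. A classifier trained to minimize its single-shot error is, up to $O(\delta_n)$, as accurate as the best observable of rank $n$ chosen with full knowledge of the distribution. This holds however large its generalization gap is.
2. On the squared loss, gradient descent first learns the signal and then fits the noise of each sample at an explicit rate, while the test error stays small.
3. If the training states are well conditioned, the interpolating circuit of minimum norm competes with the best bounded observable of rank $n$.

A sum rule shows that $\delta_n$ is small at almost all scales of $n$, for every encoding. Boundedness of the readout is essential: we give data on which the kernel interpolant of Ref. [5] overfits harmfully while the circuit overfits benignly. We also answer the two questions above.

Section 2 introduces the model and the sum rule. Section 3 states the results and their applications. All proofs are in the appendices.

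## 2 Overfitting and the average state

### 2.1 The learning problem and the circuit

We are given $n$ independent samples $(x_i,y_i)$ from an arbitrary distribution with $y\in[-1,1]$. The target is $g(x)=\mathbb E[y\mid x]$ and the noise is $\epsilon=y-g(x)$. Each input is encoded in an arbitrary pure state $\rho(x)=|\psi(x)\rangle\langle\psi(x)|$ of dimension $d=2^{n_q}$. The input may itself be a quantum state. An observable $M$ defines a model and its generalization error,

$$f_M(x)=\operatorname{Tr}(M\rho(x)),\qquad L(f)=\mathbb E_x\,(f(x)-g(x))^2 .$$

We write $\rho_i=\rho(x_i)$ and $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, with norm $\|\cdot\|_n$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letter $C$ denotes absolute constants.

The circuit acts on the data register and on one readout qubit prepared in $|0\rangle$. We measure Pauli $X$ on the readout qubit and multiply by an output scale $B\ge1$:

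$$f(x)=B\,\langle0,\psi(x)|\,U^\dagger(X\otimes\mathbb I)U\,|0,\psi(x)\rangle . \tag{1}$$

Thus $f=f_M$ with $\|M\|\le B$, and a prediction of fixed precision takes $O(B^2)$ shots.

For gradient training we use $\ell$ layers, each containing one rotation for every Pauli string $\sigma$ on the $n_q+1$ qubits. We run gradient descent on a loss $\mathcal L$, in continuous time, up to a time $T\ge1$:

$$U=\prod_{l=1}^{\ell}\prod_\sigma e^{-i\theta_{l,\sigma}\sigma},\qquad \theta(0)=0,\qquad \dot\theta=-\frac{\nabla_\theta\mathcal L}{4dB^2\ell}. \tag{2}$$

The learning rate only fixes the unit of time. We assume that the circuit is overparameterized in the sense that $\ell\ge(10BdnT)^4$. Its size is then polynomial in $d$, $n$, $B$ and $T$.

### 2.2 Two extreme encodings

The following two cases, familiar from Ref. [10], suggest where to look for harm. Let $\bar\rho=\mathbb E_x\rho(x)$.

**Case 1: Few directions.** If $\bar\rho$ has rank much smaller than $n$, training and test errors agree for all bounded observables. The circuit can learn, but it cannot memorize noise.

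**Case 2: Many directions.** Let $|\psi(x)\rangle=|x\rangle$ be uniform over $d\gg n$ basis states. The circuit can memorize almost every label. A fresh state is almost always orthogonal to the training states, so memorization does not affect it.

Harm occurs in between. In Case 2 with $d=n$, an expected fraction of at least $1/e$ of all inputs appears exactly once in the sample. A model that fits their labels reproduces the noise at test time. Here the eigenvalues of $\bar\rho$ equal $1/n$.

### 2.3 A sum rule for the harmful eigenvalues

Let $p_j$ be the eigenvalues of $\bar\rho$. Let $P$ project onto the eigenspaces with $p_j\ge1/n$, let $D\le n$ be its rank, and let $Q=\mathbb I-P$. We define the *smooth part* of a model and the *spike weight* of an input by

$$h_M=f_{PMP},\qquad \tau(x)=\langle\psi(x)|Q|\psi(x)\rangle ,$$

and write $\tau_i=\tau(x_i)$ and $\bar\tau=\mathbb E\,\tau(x)=\sum_{p_j<1/n}p_j$. The weight near $1/n$ is measured by

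$$\delta_n^2=\frac1n+\sum_{p_j>0}p_j\min\Big\{np_j,\frac1{np_j}\Big\}=\frac{1+D}{n}+n\operatorname{Tr}(Q\bar\rho^2). \tag{3}$$

For each $j$, the minimum sums to at most $4$ over $n=1,2,4,\dots$, as it consists of two geometric series. Since $\sum_jp_j=1$, we obtain

$$\sum_{k\ge0}\delta_{2^k}^2\le6 . \tag{4}$$

Moreover $\delta_n^2\le2\delta_{2^k}^2$ on the octave $2^k\le n<2^{k+1}$. Hence **for every encoding and every input distribution, at most $12/\delta_0^2$ octaves contain a sample size with $\delta_n>\delta_0$.** This count does not depend on $n_q$, whereas the range $n\le d$ contains $n_q$ octaves.

Common encodings have no exceptional octave at large $n$. Suppose each qubit is encoded independently, with an average state of eigenvalues $p$ and $1-p$, where $0<p<1/2$. The distinct eigenvalues of $\bar\rho$ form a geometric sequence, and each carries a binomial weight $O_p(n_q^{-1/2})$. So $\delta_n^2\le1/n+O_p(n_q^{-1/2})$ for all $n$.

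## 3 Benign overfitting in trained circuits

### 3.1 Simplified problem: single-shot classification

Take $y=\pm1$ and $B=1$, and use one measurement outcome as the prediction. The test error and training error are

$$\operatorname{err}(M)=\tfrac12\big(1-\mathbb E[yf_M(x)]\big),\qquad \widehat{\operatorname{err}}(M)=\tfrac12\big(1-\langle y,f_M\rangle_n\big).$$

The training error is minimized by the empirical Helstrom observable $\operatorname{sign}(\sum_iy_i\rho_i)$ [10, 16], where $\operatorname{sign}(0)=0$.

Our benchmark $\operatorname{err}^*_n$ is the least test error of any observable with norm at most $1$ and rank at most $n$. It is a lower bound for every method whose observable is supported on the span of the training states, however that method is regularized.

**Theorem 1.** *Let $M$ be obtained by running Eq. (2) up to time $T$ on $\mathcal L=-\sum_iy_if(x_i)$, or let $M$ be the empirical Helstrom observable and $T=\infty$. For every encoding and distribution, each of the following has expectation at most $C(\delta_n+1/T)$:*

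$$\operatorname{err}(M)-\operatorname{err}_n^*,\qquad \Big|\operatorname{err}(M)-\widehat{\operatorname{err}}(M)-\frac{\bar\tau}2\Big|,\qquad \frac1n\sum_i\big|f_M(x_i)-h_M(x_i)-\tau_iy_i\big| .$$

The last expression says that the model places a spike of height $\tau_i$ on each training label. The spikes create a generalization gap of $\bar\tau/2$, which does not depend on the labels and can be as large as $1/2$. The first expression says that this gap costs almost nothing.

### 3.2 Gradient descent separates signal from noise

We now take the squared loss $\mathcal L=\frac12\sum_i(y_i-f(x_i))^2$, and write $f_t$ for the model at time $t$.

**Theorem 2.** *Let $1\le B\le n$, and set*

$$\eta=\inf_{O=O^\dagger}\Big[L(f_O)+\frac{1+\|O\|_F^2}{B}\Big]+B^2\delta_n .$$

*For every encoding and distribution, the circuit trained by Eq. (2) satisfies*

$$\mathbb E\sup_{B/n\le t\le T}L(f_t)\le CT^4\eta , \tag{5}$$

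$$\mathbb E\sup_{B/n\le t\le T}\ \frac1n\sum_i\Big(y_i-f_t(x_i)-e^{-\tau_i^2t}\epsilon_i\Big)^2\le CT^2\eta . \tag{6}$$

The signal is therefore learned by time $B/n$. Afterwards the noise of sample $i$ is absorbed at rate $\tau_i^2$.

For example, suppose $\delta_n\to0$, $g=f_O$ with $\|O\|_F$ bounded, and $\tau(x)\ge\tau_0$ for a constant $\tau_0>0$. Take $B=\delta_n^{-1/3}$ and $T=\tau_0^{-2}\log(1/\delta_n)$. Then the training error and the generalization error are both $O(\delta_n^{1/3}\log^4(1/\delta_n))$. Some spike weight is necessary for this: any rule for choosing $M$ with $\|M\|\le B$ obeys

$$\mathbb E\,\|y-f_M\|_n^2\ge\mathbb E\,\epsilon^2-CB(\bar\tau+\delta_n). \tag{7}$$

These dynamics differ from those of a kernel method at leading order. Consider the states $(|0\rangle+|j\rangle)/\sqrt2$ with $j$ uniform on $\{1,\dots,n^3\}$. With high probability the kernel matrix is $\frac34\mathbb I$ plus a matrix of rank one, so the linearized circuit fits noise at rate $3/4$. For $1\ll B\ll n^{1/4}$, Eq. (6) shows that the true rate is $1/4$.

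The proof accordingly avoids linearizing the whole circuit. It rests on the fact that the force coupling the smooth and spiky parts, although large, has low rank.

### 3.3 Minimum-norm circuits interpolate benignly

To study exact interpolation, we use the circuit analogue of the minimum-norm model of Ref. [5]. In Eq. (1) let

$$U=\exp\big(-\tfrac i2\,Y\otimes\Theta\big),\qquad \Theta=\sum_\sigma\theta_\sigma\sigma ,$$

where $\sigma$ now runs over Pauli strings on the data register. Then $M=B\sin\Theta$, which can be any observable of norm at most $B$. Let $f^{opt}$ be the model with the smallest $\|\theta\|_2$ subject to $f(x_i)=y_i$ for all $i$.

**Theorem 3.** *Let $0<\kappa\le1$, $\Lambda\ge1$ and $B\ge10\Lambda/\kappa^2$. Let $\mathcal G$ be the event that the Gram matrix $(\langle\psi_i|\psi_j\rangle)_{ij}$ has all eigenvalues at least $\kappa$. On $\mathcal G$ an interpolating circuit exists, and for every encoding and distribution,*

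$$\mathbb E\big[\mathbf 1_{\mathcal G}\,L(f^{opt})\big]\le\frac{10}{\kappa^2}\min_{\operatorname{rank}O\le n,\ \|O\|\le\Lambda}L(f_O)+CB^2\delta_n+\frac{C}{B^4\kappa^6}. \tag{8}$$

*The last term is absent if the noise is symmetric given $x$.*

The event $\mathcal G$ can be checked on the training inputs. Appendix E.1 shows that some such condition is needed.

The same appendix shows that Theorem 3 fails for the interpolating observable of minimum Frobenius norm. It gives a problem on which that observable has expected error bounded away from zero, while the circuit with $B=40$ interpolates with error $O(n^{-1/4})$.

### 3.4 Two demonstrations

Consider first the single-layer models $|\psi(x)\rangle=e^{i2\pi Hx}\sum_j\gamma_j|j\rangle$ of Ref. [5], with $x$ uniform on $[0,1]$. If $H$ is diagonal with distinct integer eigenvalues, then $p_j=|\gamma_j|^2$. So $\delta_n$ and $\tau$ depend only on the input state, and not on the frequency degeneracies that govern the kernel model. Spreading the weights evenly over all scales, as in an embezzling state [19], removes any need to know the target.

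**Corollary 1.** *Let $n_q=\lceil3\log_2n\rceil$, $H=\operatorname{diag}(1,\dots,d)$, $\gamma_j\propto j^{-1/2}$ and $B=640$. For uniform inputs, every measurable target $g$ with values in $[-1,1]$, and symmetric noise, the circuit $f^{opt}$ interpolates with probability tending to one, and $L(f^{opt})\to0$ in probability.*

Next we consider quantum data. Let $\phi_+,\phi_-$ be unknown independent Haar-random states of dimension $d/2$. Each sample has a uniform class $c=\pm1$, a fresh Haar-random state $\chi$, and

$$|\psi\rangle=\tfrac12|0\rangle|\phi_c\rangle+\tfrac{\sqrt3}2|1\rangle|\chi\rangle .$$

Its label is $c$, flipped with probability $1/10$. The learner may request copies of the training and test states.

**Corollary 2.** *Let $d\ge2n^2$ and $M=\tanh(\sqrt n\sum_iy_i\rho_i)$, the deep-circuit limit of the classifier in Theorem 1 at $T=\sqrt n$.*

1. *The expected fraction of training points with $y_if_M(x_i)<1/4$ is $O(n^{-1/2})$. On a fresh sample, $cf_M(x)\ge1/8$ with probability $1-O(n^{-1/2})$.*
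2. *A quantum learner can estimate $f_M$ to within $1/16$ using $\operatorname{poly}(n)$ copies and $\operatorname{poly}(n,n_q)$ gates.*
3. *Any learner that adaptively measures $N$ copies one at a time, keeping only classical memory, predicts $c$ wrongly with probability at least $\frac12-\frac{N^2}{2d}$.*

The model thus memorizes almost all flipped labels and approaches the Bayes error, on data that takes exponentially many copies to learn without quantum memory.

## 4 Conclusion

For a circuit with bounded readout, harmless overfitting does not have to be engineered. The part of the average state above $1/n$ determines what the circuit learns, and the part below determines how much it memorizes. Normalization of the state keeps these parts from interfering at all but a bounded number of scales.

The analysis has limits. It assumes pure states. The circuits in Eq. (2) have size polynomial in $d$ and are trained with exact gradients. Theorem 2 competes only with observables of moderate Frobenius norm, and its bound degrades polynomially with $T$. It reaches vanishing training error, but does not describe the limit $t\to\infty$ at fixed $n$. Extending it to that limit, and to shallow circuits, remains open.

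## Appendix A: Splitting a model into smooth and spiky parts

Write $\delta=\delta_n$, so that $n^{-1/2}\le\delta\le\sqrt2$. We add $n$ unused dimensions to the data register and extend states and observables by zero. The range of $Q$ then has dimension at least $n$.

Let $\Psi_Q$ be the matrix with columns $Q\psi_i$. Put

$$K=\Psi_Q^\dagger\Psi_Q,\qquad K_0=\operatorname{diag}(\tau_i),\qquad \beta=\sqrt{D/n}+\|K-K_0\|_F/\sqrt n .$$

For $i\ne j$ we have $\mathbb E|K_{ij}|^2=\operatorname{Tr}(Q\bar\rho^2)$. Hence $\mathbb E\beta^2\le2\delta^2$.

**Lemma 1.** *There are orthonormal vectors $e_1,\dots,e_n$ in the range of $Q$, depending only on the inputs, such that the following hold with $E_i=|e_i\rangle\langle e_i|$.*

*(a) $\sum_i\|Q\rho_iQ-\tau_iE_i\|_1^2\le4n\beta^2$.*

*(b) For every Hermitian $M$,*

$$f_M(x_i)=h_M(x_i)+\tau_i\operatorname{Tr}(ME_i)+z_i,\qquad\|z\|_n\le4\|M\|\beta .$$

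*(c) For every Hermitian $M$, $\ \mathbb E_x|f_M-h_M|\le(2\|M\|+\|M\|_F/\sqrt n)\,\delta$.*

*(d) Let $\xi_i$ be independent and centered given the inputs, with $|\xi_i|\le1$. For $B\ge1$,*

$$\mathbb E\sup_{\|M\|\le B}|\langle\xi,h_M\rangle_n|\le B\delta,\qquad \mathbb E|\langle\xi,g\rangle_n|\le\delta,$$

$$\mathbb E\sup_{\|M\|\le B}\big|L(h_M)-\|h_M-g\|_n^2\big|\le CB^2\delta .$$

*Proof.* (a) Write $\Psi_Q=W\sqrt K$, where $W$ is an isometry into the range of $Q$, and let $e_i$ be the columns of $W$. Then

$$\sum_i\tau_i\|Q\psi_i-\sqrt{\tau_i}\,e_i\|^2=\big\|(\sqrt K-\sqrt{K_0})\sqrt{K_0}\big\|_F^2\le\|K-K_0\|_F^2 .$$

For the inequality, compare matrix elements between an eigenvector of $K$ with eigenvalue $\mu$ and the $i$-th basis vector, using $|\sqrt\mu-\sqrt{\tau_i}|\sqrt{\tau_i}\le|\mu-\tau_i|$. Now apply $\|uu^\dagger-vv^\dagger\|_1\le\|u-v\|(\|u\|+\|v\|)$.

(b) By (a), replacing $Q\rho_iQ$ by $\tau_iE_i$ contributes at most $2\|M\|\beta$ to $\|z\|_n$. What remains is $2\operatorname{Re}\langle\psi_i|PMQ|\psi_i\rangle$. Since $MPM$ has rank at most $D$,

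$$\sum_i|\langle\psi_i|PMQ|\psi_i\rangle|^2\le\|PM\Psi_Q\|_F^2\le\|M\|^2\big(D+\sqrt D\,\|K-K_0\|_F\big)\le\|M\|^2n\beta^2 .$$

Here the bracket bounds the sum of the $D$ largest eigenvalues of $K$.

(c) Since $Q\bar\rho Q\le\mathbb I/n$, we have $\mathbb E\|PMQ\psi\|^2\le\|M\|^2D/n$. Also

$$\mathbb E|\langle\psi|QMQ|\psi\rangle|\le\operatorname{Tr}(|M|\,Q\bar\rho Q)\le\|M\|_F\,\delta/\sqrt n .$$

(d) The first supremum equals $B\|\frac1n\sum_i\xi_iP\rho_iP\|_1$. This trace norm is at most $\sqrt D$ times the Frobenius norm, whose mean square is at most $1/n$. The second bound is a variance estimate.

For the third, use symmetrization and the contraction inequality [20, Theorem 4.12]. It states that composing with $k$-Lipschitz functions vanishing at zero increases an absolute Rademacher average by a factor of at most $2k$. We apply it to $u\mapsto(u-g(x_i))^2-g(x_i)^2$, which is $4B$-Lipschitz on $[-B,B]$, and use the first bound. The term $g^2$ contributes at most $n^{-1/2}$. ∎

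For $\|M\|\le B$ with $B\ge1$, part (c) gives

$$|L(f_M)-L(h_M)|\le4B\big(2B+\|M\|_F/\sqrt n\big)\delta . \tag{9}$$

Equation (7) follows from $\|y-f_M\|_n^2\ge\|\epsilon\|_n^2-2\langle\epsilon,f_M-g\rangle_n$ together with (b) and (d).

## Appendix B: Solution for single-shot classification

### B.1 The equation of motion

For either loss, put $r_i=-\partial\mathcal L/\partial f(x_i)$, $G=\sum_ir_i\rho_i$ and $m=M/B$. Note that $|r_i|\le2B$. Deep circuits are known to follow a double-bracket flow [13, 15]. We need a finite-depth version, and the observation that the flow closes on $M$.

**Lemma 2.** *Under Eq. (2) we have $M(0)=0$, and for $t\le T$,*

$$\dot M=G-mGm+R,\qquad\|R\|_1\le\frac1{64Bn^2T^2}. \tag{10}$$

*Proof.* Let $\tilde X=U^\dagger(X\otimes\mathbb I)U$, $\tilde G=|0\rangle\langle0|\otimes G$ and $J=i[\tilde X,\tilde G]$. Then $\|J\|_1\le4nB$. For a gate with generator $\sigma$, let $W$ be the product of the gates before it, and let $\tilde\sigma=W^\dagger\sigma W$. The derivative of $\tilde X$ with respect to its angle is $i[\tilde\sigma,\tilde X]$. Hence

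$$\dot\theta_{l,\sigma}=\frac{\operatorname{Tr}(\tilde\sigma J)}{4dB\ell},\qquad \frac{d\tilde X}{dt}=i[\Omega,\tilde X],\qquad\Omega=\frac1{4dB\ell}\sum_{l,\sigma}\tilde\sigma\operatorname{Tr}(\tilde\sigma J).$$

In particular $|\theta_{l,\sigma}|\le nt/(d\ell)$. A layer has $4d^2$ gates, so replacing $W$ by the product of all previous layers changes $\tilde\sigma$ by at most $8dnt/\ell$ in norm. After this replacement, completeness of the Pauli basis makes each layer sum to $2dJ$. Therefore $\|\Omega-J/(2B)\|\le64d^2n^2t/\ell$.

Since $\tilde X^2=\mathbb I$, we have $i[J,\tilde X]=2(\tilde G-\tilde X\tilde G\tilde X)$. Taking the $|0\rangle\langle0|$ block gives Eq. (10) with $\|R\|_1\le128Bd^3n^2t/\ell$. The assumption on $\ell$ completes the proof. ∎

### B.2 Proof of Theorem 1

Here $B=1$, and $G=\sum_iy_i\rho_i$ is constant. For $R=0$, the solution of Eq. (10) is $\tanh(tG)$. Let $Z=M-\tanh(tG)$. Since $G\tanh(tG)\ge0$ and $\|G\|\le n$,

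$$\frac d{dt}\|Z\|_F\le n\|Z\|_F^2+\|R\|_F .$$

A continuity argument gives $\|Z\|_F\le1/(32n^2T)$ on $[0,T]$. It therefore suffices to treat $M=\tanh(TG)$, including $T=\infty$. This observable has rank at most $n$.

Let $A=\mathbb E[y\rho(x)]$, $\alpha=\|PAP\|_1$ and $\zeta=\|P(G/n-A)P\|_1$. As in Lemma 1(d), $\mathbb E\zeta\le\delta$. By Lemma 1(b), every $M'$ with $\|M'\|\le1$ satisfies

$$\Big|\langle y,f_{M'}\rangle_n-\operatorname{Tr}(PAPM')-\frac1n\sum_iy_i\tau_i\operatorname{Tr}(M'E_i)\Big|\le\zeta+4\beta . \tag{11}$$

Since $u(1-\tanh u)\le1$ for $u\ge0$, we also have

$$\langle y,f_M\rangle_n\ge\|G\|_1/n-1/T\ge\langle y,f_{M'}\rangle_n-1/T .$$

Choose $M'=\operatorname{sign}(PAP)+\sum_iy_iE_i$, and apply Eq. (11) to both $M$ and $M'$. This gives

$$\big[\alpha-\operatorname{Tr}(PAPM)\big]+\frac1n\sum_i\tau_i\big[1-y_i\operatorname{Tr}(ME_i)\big]\le2\zeta+8\beta+\frac1T . \tag{12}$$

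All brackets are nonnegative.

By Lemma 1(c), $1-2\operatorname{err}_n^*\le\alpha+3\delta$ and $1-2\operatorname{err}(M)\ge\operatorname{Tr}(PAPM)-3\delta$. With Eq. (12), this proves the first claim. The sum in Eq. (12), together with Lemma 1(b), proves the third. The second follows from the third, because $|\langle y,h_M\rangle_n-\mathbb E[yf_M]|\le\zeta+3\delta$ and $\mathbb E|\frac1n\sum_i\tau_i-\bar\tau|\le n^{-1/2}$. ∎

## Appendix C: Solution for the squared loss

We prove Theorem 2. Now $r_i=y_i-f_t(x_i)$.

The map $\mathcal S(A)=A-mAm$ is self-adjoint for the Frobenius inner product, with spectrum in $[1-\|m\|^2,2]$. Put $V=\mathcal S(G)$. Then

$$\dot{\mathcal L}=-\operatorname{Tr}(GV)-\operatorname{Tr}(GR),\qquad \|V\|_F^2\le2\operatorname{Tr}(GV),\qquad |\operatorname{Tr}(GR)|\le\frac1{32nT}.$$

Since $\mathcal L(0)\le n/2$, integration gives, for $t'\le t\le T$,

$$\|r(t)\|_n^2\le\|r(t')\|_n^2+n^{-2},\quad \|r(t)\|_n^2\le2,\quad\int_0^T\|V\|_F^2\le2n,\quad\|M(t)\|_F\le2\sqrt{nt}. \tag{13}$$

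### C.1 The signal is learned first

Let $t_0=B/(16n)$. For $t\le t_0$ we have $\|M\|_F\le\sqrt B/2$, and so $\|m\|^2\le1/(4B)$. It follows that $\|mGm\|_F\le\|V\|_F/(3B)$. By Eq. (13),

$$\int_0^{t_0}\|R-mGm\|_F\le B^{-1/2}.$$

For any Hermitian $O$ we have $\operatorname{Tr}((M-O)G)=n\langle y-f_O-r,r\rangle_n$. Hence

$$\frac d{dt}\frac12\|M-O\|_F^2\le\frac n2\big(\|y-f_O\|_n^2-\|r\|_n^2\big)+\|M-O\|_F\,\|R-mGm\|_F .$$

Integrating up to $t_0$ and using the first bound of Eq. (13), we get

$$\|r(t_0)\|_n^2\le\|y-f_O\|_n^2+\frac{32(1+\|O\|_F^2)}B+n^{-2}.$$

The difference $\|y-f_O\|_n^2-\|\epsilon\|_n^2$ equals $\|g-f_O\|_n^2+2\langle\epsilon,g-f_O\rangle_n$. Its mean absolute value is at most $2L(f_O)+1/n$. Taking the infimum over $O$,

$$\mathbb E\big(\|r(t_0)\|_n^2-\|\epsilon\|_n^2\big)_+\le C\eta . \tag{14}$$

### C.2 The spikes decouple

Products of vectors are taken entrywise, and $|u|_1=\frac1n\sum_i|u_i|$. Define

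$$a_i=\tau_i^2,\qquad r^\circ(t)=e^{-at}\epsilon,\qquad w=r-r^\circ,$$

$$\mathcal D(u)=\sum_i\tau_iu_iE_i,\qquad\mathcal D^*(A)_i=\tau_i\operatorname{Tr}(AE_i).$$

Then $|r_i^\circ|\le2$ and $\mathcal D^*\mathcal D(u)=au$. Also $|\mathcal D^*(A)|_1\le\|A\|_1/n$ and $\|\mathcal D^*(A)\|_n\le\|A\|_F/\sqrt n$. The spike heights are $s=\mathcal D^*(M)$.

Split $G=\mathcal D(r)+G_1+G_2$, where $G_2=G-QGQ$. Lemma 1(a) gives $\|G_1\|_1\le Cn\beta$.

The term $G_2$ can be large, but its rank is at most $2D$. So the matrix

$$\mathcal S(G_2)=\big[V-\mathcal S\mathcal D(r)\big]-\mathcal S(G_1)$$

has rank at most $4D$. Multiplying this identity by the projector onto its range, we find

$$\|\mathcal S(G_2)\|_1\le2\sqrt D\,\|V-\mathcal S\mathcal D(r)\|_F+2\|G_1\|_1\le Cn\beta\big(1+\|V\|_F/\sqrt n\big).$$

Applying $\mathcal D^*$ to Eq. (10) now gives

$$\dot s=ar-q+v, \tag{15}$$

where

$$q=\mathcal D^*\big(m\mathcal D(w)m\big),\qquad v=\mathcal D^*\big(\mathcal S(G_1+G_2)+R-m\mathcal D(r^\circ)m\big).$$

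By Eq. (13), $\|m\|_F^2\le4nT/B^2$. We also have $\|m\mathcal D(w)m\|_1\le\|m\|_F\|\mathcal D(w)\|_F$ and $\|m\mathcal D(r^\circ)m\|_1\le2\|m\|_F^2$. Therefore

$$\|q\|_n\le\|w\|_n,\qquad|q|_1\le\frac{C\sqrt T}B,\qquad\mathbb E\int_0^T|v|_1\le C\Big(T\delta+\frac{T^2}{B^2}\Big). \tag{16}$$

### C.3 The residuals follow the noise

We compare $r$ with $r^\circ$ through a relative energy, in the spirit of Ref. [17]. This avoids solving for the motion of the smooth part.

Let $b=h_M-g$ on the training inputs. Lemma 1(b) gives $r=\epsilon-b-s-z$, with $\|z\|_n\le4B\beta$. Define

$$F=\tfrac12\|r\|_n^2-\langle r^\circ,\epsilon-s\rangle_n+\tfrac12\|r^\circ\|_n^2=\tfrac12\|w\|_n^2-\langle r^\circ,b+z\rangle_n . \tag{17}$$

Let $G^\circ=\mathcal D(r^\circ)$. Positivity of $\mathcal S$ gives

$$\operatorname{Tr}(GV)\ge2\operatorname{Tr}(G^\circ V)-\operatorname{Tr}(G^\circ\mathcal S(G^\circ)).$$

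Here $\operatorname{Tr}(G^\circ V)=n\langle r^\circ,\dot s\rangle_n-\operatorname{Tr}(G^\circ R)$, and $\operatorname{Tr}(G^\circ\mathcal S(G^\circ))\le n\langle ar^\circ,r^\circ\rangle_n+4\|m\|_F^2$. Thus

$$\frac d{dt}\frac12\|r\|_n^2\le-2\langle r^\circ,\dot s\rangle_n+\langle ar^\circ,r^\circ\rangle_n+\frac{16T}{B^2}+n^{-2}.$$

Differentiate the first form of $F$, using $\dot r^\circ=-ar^\circ$ and Eq. (15). The leading terms cancel:

$$\dot F\le\langle r^\circ,q-v\rangle_n+\langle ar^\circ,b+z\rangle_n+\frac{16T}{B^2}+n^{-2}. \tag{18}$$

To handle the terms containing $b$, use the seminorm $\mathcal N(\xi)=\sup_{\|M\|\le B}|\langle\xi,h_M-g\rangle_n|$. The entries of $\epsilon$, and those of $ar^\circ(t)$, are bounded, independent and centered given the inputs. By Lemma 1(d), both vectors have expected seminorm at most $CB\delta$. Moreover,

$$\sup_{t\le T}\mathcal N(r^\circ(t))\le\mathcal N(\epsilon)+\int_0^T\mathcal N(ar^\circ).$$

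At time $t_0$,

$$F=\tfrac12\big(\|r\|_n^2-\|\epsilon\|_n^2\big)+\tfrac12\|r^\circ-\epsilon\|_n^2+\langle r^\circ,s\rangle_n .$$

The first term is controlled by Eq. (14). By Eq. (13), the other two are at most $C\sqrt{t_0}\le CB\delta$. We integrate Eq. (18) from $t_0$, insert Eq. (16), and use the second form of $F$:

$$\mathbb E\sup_{t_0\le t\le T}\|w\|_n^2\le C\Big(\eta+\frac{T^{3/2}}B+\frac{T^2}{B^2}+TB\delta\Big)\le CT^2\eta .$$

This proves Eq. (6).

### C.4 The smooth part stays accurate

Let $s^\circ=\epsilon-r^\circ$, so that $\dot s^\circ=ar^\circ$ and $b=-w-z-(s-s^\circ)$. By Eq. (15), $b=b'-\int_{t_0}^tv$, where

$$b'=-w-z-(s-s^\circ)(t_0)-\int_{t_0}^t(aw-q).$$

Equation (16) gives

$$\|b'\|_n\le C\Big(T\sup_{[t_0,T]}\|w\|_n+B\beta+\sqrt{t_0}\Big).$$

Since $|b_i|\le2B$, taking the inner product of $b=b'-\int v$ with $b$ yields

$$\|b\|_n^2\le\|b'\|_n^2+4B\int_0^T|v|_1 .$$

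Hence $\mathbb E\sup_{[t_0,T]}\|b\|_n^2\le CT^4\eta$. Lemma 1(d) transfers this bound to $L(h_M)$. Equations (9) and (13) transfer it to $L(f_t)$, which proves Eq. (5). ∎

## Appendix D: Solution for the minimum-norm circuit

We prove Theorem 3. The idea is that the cost of the spikes acts as a convex loss for the smooth part, as Shamir [18] observed for linear models.

### D.1 Reduction to a convex problem

Let $\varphi(u)=\arcsin^2u$. Then $\varphi''\ge2$ on $(-1,1)$. On $[-\frac12,\frac12]$ we have $\varphi''\le4$ and $\varphi'(u)=2u+O(|u|^3)$.

The norm $\|\theta\|_2$ is proportional to $\|\Theta\|_F$, and replacing $\Theta$ by $\arcsin(\sin\Theta)$ does not increase it. So the optimal observable is $\hat M=B\hat m$, where $\hat m$ minimizes $\operatorname{Tr}\varphi(m)$ subject to $\|m\|\le1$ and interpolation.

By Jensen's inequality, every orthonormal family $v_j$ satisfies

$$\sum_j\varphi(\langle v_j|m|v_j\rangle)\le\operatorname{Tr}\varphi(m). \tag{19}$$

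Hence compressing $m$ to the span of the training states does not increase the objective, and it preserves interpolation. The objective is strictly convex, so $\hat m$ is unique and has rank at most $n$.

We work on $\mathcal G$. The Gram matrix equals $K$ plus a positive matrix of rank at most $D$. By Weyl's inequality, the $(k+D)$-th largest value of $\kappa-\tau_i$ is at most the $k$-th largest eigenvalue of $K-K_0$. Therefore

$$\sum_i(\kappa-\tau_i)_+^2\le D+\|K-K_0\|_F^2\le n\beta^2 .$$

So Lemma 1(b) also holds with $\tilde\tau_i=\max(\tau_i,\kappa)$ in place of $\tau_i$, and with $\|z\|_n\le5\|M\|\beta$. We use this version below.

### D.2 An interpolating competitor

Let $O$ attain the minimum in Eq. (8). Define

$$u_i=\frac{\epsilon_i}{B\tilde\tau_i},\qquad u_i^\circ=\frac{y_i-h_O(x_i)}{B\tilde\tau_i},\qquad\hat u_i=\operatorname{Tr}(\hat mE_i).$$

The first two are at most $1/5$ in absolute value.

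The observable $M'=POP+B\sum_iu^\circ_iE_i$ has norm at most $2\Lambda/\kappa$. Its residuals $c_i=y_i-f_{M'}(x_i)$ satisfy $|c_i|\le3\Lambda/\kappa$ and $\|c\|_n\le10\Lambda\beta/\kappa$.

Let $\Psi$ have columns $\psi_i$, and let $\chi_i$ be the columns of $\Psi(\Psi^\dagger\Psi)^{-1}$. This matrix has norm at most $\kappa^{-1/2}$, and $\langle\chi_i|\psi_j\rangle=\delta_{ij}$. Put $M''=\sum_ic_i|\chi_i\rangle\langle\chi_i|$. Then $M'+M''$ interpolates, and

$$\|M'+M''\|\le5\Lambda/\kappa^2\le B/2,\qquad\|M''\|_1\le Bn\beta,\qquad\|POP\|_1\le\Lambda D\le Bn\beta .$$

In particular, an interpolating circuit exists.

On matrices of norm at most $1/2$, the function $\operatorname{Tr}\varphi$ is $2$-Lipschitz in the trace norm. Optimality of $\hat m$ and Eq. (19) therefore give

$$\frac1n\sum_i\varphi(\hat u_i)\le\frac1n\sum_i\varphi(u_i^\circ)+4\beta .$$

### D.3 Error analysis

Expanding both sides around $u$, with the bounds on $\varphi''$, we get

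$$\|\hat u-u\|_n^2\le2\|u^\circ-u\|_n^2+\langle\varphi'(u),u^\circ-\hat u\rangle_n+4\beta . \tag{20}$$

Since $\hat M$ interpolates, there is a vector $z$ with $\|z\|_n\le5B\beta$ such that

$$B\tilde\tau(\hat u-u)=g-h_{\hat M}-z,\qquad B\tilde\tau(u^\circ-u)=g-h_O . \tag{21}$$

Write $\varphi'(u_i)=\mu_i+\xi_i$, where $\mu_i$ is the conditional mean given $x_i$. Then $|\mu_i|\le C(B\kappa)^{-3}$, and $\mu_i=0$ for symmetric noise. Also $|\xi_i/\tilde\tau_i|\le16/(B\kappa^2)\le2$. By Eq. (21),

$$\langle\xi,u^\circ-\hat u\rangle_n=B^{-1}\langle\xi/\tilde\tau,\ h_{\hat M}-h_O+z\rangle_n .$$

By Lemma 1(d), this term plus $4\beta$ is at most a nonnegative random variable $\Xi$ with $\mathbb E\,\Xi\le C\delta$. For the other term,

$$\langle\mu,u^\circ-\hat u\rangle_n\le\|\mu\|_n^2+\tfrac12\|u^\circ-u\|_n^2+\tfrac12\|\hat u-u\|_n^2 .$$

Equation (20) becomes $\|\hat u-u\|_n^2\le5\|u^\circ-u\|_n^2+2\|\mu\|_n^2+2\Xi$. Using Eq. (21) and $\kappa\le\tilde\tau_i\le1$,

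$$\|h_{\hat M}-g\|_n^2\le\frac{10}{\kappa^2}\|h_O-g\|_n^2+4B^2\big(\|\mu\|_n^2+\Xi\big)+50B^2\beta^2 .$$

Multiply by $\mathbf 1_{\mathcal G}$ and take expectations. Lemma 1(d), and Eq. (9) applied to $\hat M$ and to $O$, now give Eq. (8), since $\Lambda/\kappa\le B$. ∎

## Appendix E: Demonstrations

### E.1 Two counterexamples

In both examples the labels are independent random signs, so $g=0$, and $j$ is uniform on $\{1,\dots,n^3\}$.

*Small $\delta_n$ alone does not make exact interpolation harmless.* Let $\psi=|0\rangle$ with probability $1/n$, and $\psi=(|0\rangle+|j\rangle)/\sqrt2$ otherwise. Then $\delta_n^2=O(1/n)$. With probability tending to $1/e$, the sample contains $|0\rangle$ and has no repetitions. Every interpolating observable supported on its span then has $M_{00}=\pm1$, and predicts $\pm\frac12$ on almost all fresh inputs.

*The kernel interpolant can fail where the circuit succeeds.* Let $n=k^2$ with $k$ large, and let

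$$\psi=(|0\rangle|\phi\rangle+|1\rangle|j\rangle)/\sqrt2,$$

with $\phi$ Haar-random in a fixed $k$-dimensional subspace. Then $\delta_n=O(n^{-1/4})$. With probability $1-O(1/n)$ the indices $j$ are distinct, and the Gram matrix is at least $\frac12\mathbb I$. Theorem 3 with $B=40$ and $O=0$ gives error $O(n^{-1/4})$.

Now let $\Phi_{il}=|\langle\phi_i|\phi_l\rangle|^2$. The kernel matrix is $(\Phi+3\mathbb I)/4$. On an input with a new index $j$, the interpolant of minimum Frobenius norm predicts $\langle\phi|A|\phi\rangle$, where

$$A=\sum_i\big((\Phi+3\mathbb I)^{-1}y\big)_i\,|\phi_i\rangle\langle\phi_i| .$$

The second Haar moment gives

$$\mathbb E_{y,\phi}\langle\phi|A|\phi\rangle^2\ge\frac{\mathbb E_y\|A\|_F^2}{k(k+1)}\ge\frac1{2n}\operatorname{Tr}\big(\Phi(\Phi+3\mathbb I)^{-2}\big).$$

The matrix $\Phi'=\Phi-\mathbf 1\mathbf 1^{\mathsf T}/k$ is the Gram matrix of the operators $|\phi_i\rangle\langle\phi_i|-\mathbb I/k$. It satisfies $\operatorname{Tr}\Phi'\ge n/2$ and $\mathbb E\operatorname{Tr}\Phi'^2\le2n$. With probability at least $1/2$ we have $\operatorname{Tr}\Phi'^2\le4n$, and then at least $n/128$ eigenvalues lie in $[1/8,32]$. By interlacing, $\Phi$ has at least $n/128-1$ eigenvalues there. The expected error is therefore bounded below by a positive constant.

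### E.2 Proof of Corollary 1

Let $\mathcal H_k=\sum_{j\le k}1/j$. Then $p_j=1/(j\mathcal H_d)$ and $D=\lfloor n/\mathcal H_d\rfloor$. Equation (3) gives $\delta_n^2=O(1/\log n)$, and $\mathcal H_d/\mathcal H_D\to3$.

The Gram matrix dominates the Gram matrix of the components with $j>n^2$. The diagonal entries of the latter equal $1-\mathcal H_{n^2}/\mathcal H_d$, which tends to $1/3$. Its off-diagonal part has expected squared Frobenius norm at most $n^2\sum_{j>n^2}p_j^2\le\mathcal H_d^{-2}$. So $\mathcal G$ holds with $\kappa=1/4$, with probability tending to one.

Let $\hat g_l$ be the Fourier coefficients of $g$. Define $O_{jk}=(\mathcal H_d/\mathcal H_D)\,\hat g_{k-j}$ for $j,k\le D$, and zero otherwise. This is a multiple of a Toeplitz matrix whose symbol is bounded by $1$, so $\|O\|\le4$ for large $n$. Its model is

$$f_O(x)=\sum_lc_l\,\hat g_l\,e^{i2\pi lx},\qquad c_l=\frac1{\mathcal H_D}\sum_{j=1}^{D-|l|}\frac1{\sqrt{j(j+|l|)}} .$$

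We have $0\le c_l\le1$, and $c_l\to1$ for each $l$. By Parseval's identity and dominated convergence, $L(f_O)\to0$. Theorem 3 with $\Lambda=4$ completes the proof. ∎

### E.3 Proof of Corollary 2

Let $k=d/2$ and $o=|\langle\phi_+|\phi_-\rangle|$, so that $\mathbb E\,o^2=1/k$.

*Part 1.* We may assume $o\le1/2$ and $n\ge16$. The nonzero eigenvalues of $\bar\rho$ are $(1\pm o)/8$ and $3/(4k)$. Hence $D=2$, $\tau=3/4$, $\delta_n^2\le4/n$ and $|h_M|\le1/4$. The third bound of Theorem 1 and Markov's inequality give the claim on the training set.

For the test claim, note that $\alpha=\frac15\sqrt{1-o^2}$ and $\operatorname{Tr}(PAPM)=\frac45\mathbb E[c\,h_M]$. By Eq. (12), the nonnegative variable $\frac14-c\,h_M(x)$ has mean $O(n^{-1/2})$. Lemma 1(c) and Markov's inequality give the claim.

*Part 2.* From copies of the states $\rho_i$, one can implement a controlled $\exp(-is\sum_iy_i\rho_i)$ to error $\varepsilon$, using $O(n^2s^2/\varepsilon)$ copies and partial swaps [21]. Phase estimation on the test state then samples an eigenvalue of $G$ to precision $1/(100\sqrt n)$, at polynomial cost (compare Ref. [16]). Apply $u\mapsto\tanh(\sqrt n\,u)$ and average $O(\log n)$ repetitions. This estimates $f_M$ to within $1/16$ with probability $1-1/n$.

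*Part 3.* We use the likelihood-ratio method of Ref. [22]. Fix all classes and labels. We may assume that the measurements have rank one. A transcript of outcomes $|v_t\rangle\langle v_t|$, obtained on copies of the states $\psi_{i(t)}$, has probability $\mathbb E|\Pi|^2$, where

$$\Pi=\prod_{t=1}^N\langle v_t|\psi_{i(t)}\rangle .$$

This is a polynomial of degree $N$ in the independent Haar vectors.

Replace each Haar vector by a complex Gaussian vector of covariance $\mathbb I/k$. Components of $\Pi$ with different multidegrees $(N_j)$ are orthogonal under both distributions, by phase invariance. The replacement multiplies the mean square of such a component by

$$\prod_j\prod_{l<N_j}(1+l/k)\le e^{N^2/2k}.$$

By Wick's formula, the Gaussian value of $\mathbb E|\Pi|^2$ is the permanent of the covariance matrix of the $N$ factors. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [23]. Therefore

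$$\mathbb E|\Pi|^2\ge e^{-N^2/2k}\prod_t\langle v_t|\omega|v_t\rangle,\qquad\omega=\Big(\tfrac14|0\rangle\langle0|+\tfrac34|1\rangle\langle1|\Big)\otimes\frac{\mathbb I}k .$$

The product is the probability of the same transcript when every copy is replaced by $\omega$. In that experiment the prediction is independent of the test class, and is wrong with probability $1/2$. The true error probability is thus at least $\frac12e^{-N^2/d}\ge\frac12-\frac{N^2}{2d}$. ∎
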